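\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}

\title{\large\bf The Possible Joint Ranges of Two Quadratic Functions on Hilbert Space\thanks{\emph{Mathematics Subject Classification.} 90C20, 47A12, 47A63, 52A10. \emph{Key words and phrases.} Joint range, hidden convexity, operator convex function, existence of minimizers.}}
\author{Claude}
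\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly, boundary points included, which subsets of the plane are joint ranges of two quadratic functions on a Hilbert space. Apart from a short list of elementary sets, they are convex sets bounded by the Legendre transform of an operator convex function. If that function is rational, the range contains either boundedly many extreme points of its closure or all of them. If it is not, the extreme points it contains can form any $F_\sigma$ set.
\end{abstract}

\section{Introduction}

Since Dines \cite{Dines} proved that two quadratic forms have a convex joint range, results of this type have been a standard route to the S-lemma and to strong duality (see \cite{Polyak}, \cite{PT}, \cite{TT}). For a pair $F=(f,g)$ of inhomogeneous quadratic functions on $\R^n$, the cases in which $F(\R^n)$ is not convex were determined in \cite{FO} and \cite{NCS}; see \cite{WSN} and \cite{XP} for recent work on this set. On a real Hilbert space $\cH$, the following two theorems are known.

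\begin{theorem}[\cite{CFM}, extending \cite{BS}]\label{old1}
If $\dim\cH\ge3$ and some linear combination of the quadratic parts of $f$ and $g$ is positive definite, then $F(\cH)$ is convex.
\end{theorem}

\begin{theorem}[\cite{Nguyen}]\label{old2}
If $\Lambda\subset\R^2$ is the convex cone generated by two linearly independent vectors, then $F(\cH)+\Lambda$ is convex for every quadratic mapping $F$.
\end{theorem}

We ask the inverse question: \emph{which sets are of the form $F(\cH)$, and which are of the form $F(\cH)+\Lambda$?} The question has two parts. The closure of $F(\cH)+\R^2_+$ records the optimal values of the problems
\begin{equation}\label{Pr}
\text{minimize } g(x)\quad\text{subject to}\quad f(x)\le r,
\end{equation}
and the boundary points that belong to the set record for which $r$ there is a minimizer.

Theorem \ref{main} answers both parts, with no assumption on $F$ or on the dimension of $\cH$. Outside some elementary cases, the closure is described by a measure $\mu$ on $[-1,1]$, and every measure occurs. If $\mu$ consists of $n$ atoms, a range that contains $n+1$ extreme points of its closure contains them all. If $\mu$ has infinite support, the attained extreme points can form any $F_\sigma$ set. For example, suppose that the optimal value of \eqref{Pr} is $(1-\sqrt r)_+^2$ for all $r>0$. Then minimizers for two values of $r\in(0,1]$ force a minimizer for every $r>0$. If instead the optimal value is $1/r$, minimizers may exist exactly for the rational $r$, but they cannot exist exactly for the irrational $r$. The classification also gives the sharp form of Theorem \ref{old2}: the cone can be replaced by a set $D$ if and only if $D$ is convex and no parabola encloses it.

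Several ingredients are classical. In finite dimension, the nonconvex ranges and the convexity statement in Lemma \ref{convex} go back to \cite{FO} and \cite{NCS}. The normal form in Lemma \ref{normal} is the simultaneous diagonalization behind the secular equation of trust-region theory \cite{More}, carried out in a completion as in \cite{PW}. The use of parabolas in Corollary \ref{summand} comes from \cite{Nguyen}. The inverse question for numerical ranges is studied in \cite{RR} and \cite{HS}, and the role of $F_\sigma$ sets here is analogous to their role in the description of point spectra \cite{Nik}. To our knowledge, the full list of ranges is new, and in particular so are the conditions on boundary points and their realization for every prescribed closure.

\section{Preliminaries}

All vector spaces are real. A \emph{ray} is an open or closed half-line. We put $\Lambda_0=\{(u,v):v\ge|u|\}$ and, for nonempty $S\subset\R^2$,
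\[
\psi_S(s)=\sup\{su-v:(u,v)\in S\}.
\]
We use two standard facts \cite[Sections 6, 12, 13]{Rock}. First, a convex subset of $\R^2$ contains the interior of its closure. Second, let $C$ be a nonempty closed convex set whose recession cone $\Lambda$ contains $(0,1)$ and contains no line. Then $C$ is the epigraph of a convex function with conjugate $\psi_C$. The interior of $\{\psi_C<\infty\}$ is $I=\{s: su<v \text{ for all }(u,v)\in\Lambda\setminus\{0\}\}$, and
\begin{equation}\label{dual}
C=\{(u,v): su-v\le\psi_C(s)\text{ for all } s\in I\}.
\end{equation}
For $\Lambda=\Lambda_0$ we have $I=(-1,1)$.

By a \emph{measure} we mean a finite nonnegative Borel measure on $\R$ with compact support; it may be zero. Given a measure $\mu$, define $F_\mu=(f_\mu,g_\mu):L^2(\mu)\to\R^2$ by
\[
f_\mu(x)=\int\bigl(t\,x(t)^2+2x(t)\bigr)\,d\mu(t),\qquad g_\mu(x)=\int x(t)^2\,d\mu(t),
\]
and put
\[
x_s(t)=\frac{s}{1-st},\qquad \varphi_\mu(s)=\int\frac{s^2}{1-st}\,d\mu(t).
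\]
Whenever $x_s\in L^2(\mu)$, completing the square gives
\begin{equation}\label{square}
g_\mu(x)-sf_\mu(x)+\varphi_\mu(s)=\int(1-st)(x-x_s)^2\,d\mu .
\end{equation}

A function $\psi$ on an interval $I$ is \emph{operator convex} if $X\mapsto\psi(X)$ is convex, for the semidefinite order, on Hermitian matrices of every size with spectrum in $I$. The following classical theorem identifies the functions $\varphi_\mu$. We need it only for Corollary \ref{closure}.

\begin{proposition}[\cite{Kraus}, \cite{BeSh}]\label{kraus}
Let $I$ be an open interval containing $0$. A function $\psi:I\to\R$ is operator convex if and only if $\psi(s)=\alpha+\beta s+\varphi_\mu(s)$ for some $\alpha,\beta\in\R$ and some measure $\mu$ on $\{t: st\le1\text{ for all }s\in I\}$.
\end{proposition}

For the rest of this section $\mu$ is a measure on $[-1,1]$, and $n(\mu)\le\infty$ is the number of points in its support. We define
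\[
C_\mu=\{(u,v): su-v\le\varphi_\mu(s)\text{ for all } s\in(-1,1)\}.
\]
The recession cone of $C_\mu$ is $\Lambda_0$. Let $J=\{s\in[-1,1]:x_s\in L^2(\mu)\}$. Then $J\supset(-1,1)$, and $1-st>0$ holds $\mu$-almost everywhere for each $s\in J$. For $s\in J$ put
\[
\gamma(s)=F_\mu(x_s),\qquad L_s=\{(u,v):su-v=\varphi_\mu(s)\}.
\]
The letter $\eps$ always denotes $1$ or $-1$.

\begin{lemma}\label{boundary}
The maps $s\mapsto x_s$ and $\gamma$ are continuous on $J$, and $\gamma$ is injective if $\mu\ne0$. The boundary of $C_\mu$ is the union of the sets $C_\mu\cap L_s$, $s\in J$, and
\begin{align*}
C_\mu\cap L_s&=\{\gamma(s)\} &&\text{if } |s|<1,\\
C_\mu\cap L_\eps&=\{\gamma(\eps)+r(\eps,1):r\ge0\} &&\text{if } \eps\in J.
\end{align*}
In particular, $\gamma(J)$ is the set of extreme points of $C_\mu$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_\mu$. If $s$ lies between $0$ and $\eps$, then $1-st\ge(1-\eps t)/2$ on $[-1,1]$. By dominated convergence, $x_s$, $\varphi$ and $\gamma$ are continuous on $J$. For $|s|<1$ we have $\gamma(s)=(\varphi'(s),s\varphi'(s)-\varphi(s))$, where
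\[
\varphi'(s)=\int\frac{s(2-st)}{(1-st)^2}\,d\mu,\qquad \varphi''(s)=\int\frac{2}{(1-st)^3}\,d\mu .
\]
Thus $\varphi$ is convex and $C^1$ on $J$, and $\gamma$ is injective if $\mu\neq0$. If $\eps\notin J$, Fatou's lemma gives $\eps\varphi'(s)\to\infty$ as $s\to\eps$.

It follows that for each $u$ the concave function $s\mapsto su-\varphi(s)$ attains a maximum $\omega(u)$ on $J$. The set $C_\mu$ is the epigraph of the finite convex function $\omega$, so its boundary is the graph of $\omega$. The maximum is attained at $s\in(-1,1)$ exactly when $u=\varphi'(s)$, and at $\eps\in J$ exactly when $\eps(u-\varphi'(\eps))\ge0$. This gives the stated formulas.
\end{proof}

\begin{lemma}\label{indep}
If $s_1,\dots,s_k\in J$ are distinct and $k\le n(\mu)+1$, then $x_{s_1},\dots,x_{s_k}$ are affinely independent.
\end{lemma}

\begin{proof}
Let $k\ge 2$, $\sum c_i=0$ and $\sum c_ix_{s_i}=0$. The polynomial
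\[
p(t)=\sum_i c_is_i\prod_{l\ne i}(1-s_lt)
\]
vanishes on $\supp\mu$, hence at $k-1$ or more points. Its coefficient of $t^{k-1}$ is $\pm s_1\cdots s_k\sum c_i=0$, so $p=0$. Evaluating at $1/s_i$ gives $c_i=0$ whenever $s_i\ne0$. At most one coefficient remains, and it vanishes because $\sum c_i=0$.
\end{proof}

The next lemma will let us prescribe the extreme points that are attained.

\begin{lemma}\label{select}
Let $E$ be an $F_\sigma$ subset of $J$. If $n(\mu)<\infty$, assume that $E=J$ or that $E$ has at most $n(\mu)$ points. Then there are continuous affine functions $a_1,a_2,\dots$ on $L^2(\mu)$ such that, for $s\in J$,
\[
\bigl(a_j(x_s)\bigr)_{j\ge1}\in\ell^2\iff s\in E .
\]
\end{lemma}

\begin{proof}
\noindent\textbf{Case 1:} $n(\mu)<\infty$. If $E=J$, take $a_j=0$. If $E=\emptyset$, take $a_j=1$. Otherwise, by Lemma \ref{indep}, the affine hull of $\{x_s:s\in E\}$ contains no $x_s$ with $s\notin E$. Choose finitely many affine functions whose common zero set is this hull, and repeat them periodically.

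\noindent\textbf{Case 2:} $n(\mu)=\infty$. The compact sets
\[
K_j=\{s\in J: |s|\le j/(j+1)\text{ or }|s|=1\}
\]
increase to $J$. We claim that the functions $s\mapsto a(x_s)$, with $a$ continuous and affine, are dense in $C(K_j)$.

Let $\nu$ be a finite signed measure on $K_j$ that annihilates them. Then $\int d\nu=0$, and by Fubini's theorem
\[
G(t)=\int\frac{s}{1-st}\,d\nu(s)
\]
vanishes $\mu$-almost everywhere. The function $(1-t^2)G(t)$ extends holomorphically to the disc $|t|<1+1/j$. It vanishes on the infinite set $\supp\mu\cap(-1,1)$, so it is identically zero. The Taylor coefficients of $G$ give $\int s^k\,d\nu=0$ for all $k\ge1$. Hence $\nu=0$, and the claim follows from the Hahn--Banach theorem.

Write $E$ as an increasing union of closed subsets $E_k$ of $J$. Let $d_k(s)$ be the distance from $s$ to $E_k$, or $1$ if $E_k$ is empty. Enumerate the continuous functions
\[
\bigl(\min\{1,i\,d_k\}-\min\{1,(i-1)d_k\}\bigr)^{1/2},\qquad i,k\ge1,
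\]
as $\chi_1,\chi_2,\dots$. Then $\sum_j\chi_j(s)^2$ is the number of $k$ with $s\notin E_k$, which is finite exactly when $s\in E$. By the claim, we can choose $a_j$ with $|a_j(x_s)-\chi_j(s)|\le2^{-j}$ on $K_j$. Each $s\in J$ lies in all but finitely many $K_j$, so the sequences $(a_j(x_s))$ and $(\chi_j(s))$ differ by an element of $\ell^2$.
\end{proof}

\section{The main result}

A \emph{quadratic function} on a Hilbert space $\cH$ has the form $h(x)=\langle Px,x\rangle+\langle p,x\rangle+p_0$, with $P$ bounded and self-adjoint. Its quadratic part is $Q_h(x)=\langle Px,x\rangle$. For a quadratic mapping $F=(f,g)$ we write $Q=(Q_f,Q_g)$. A \emph{joint range} is a set $F(\cH)\subset\R^2$, for some $\cH$ and some $F$. The class of joint ranges is invariant under affine changes of coordinates in $\R^2$.

We will use the quadratic form
\[
N(w,a)=\sum_{k\ge1}2^{-k}(w_k-a)^2,\qquad w\in\ell^2,\ a\in\R .
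\]
It vanishes only at $(0,0)$. The range of $N(\cdot,a)$ is $[0,\infty)$ if $a=0$, and $(0,\infty)$ if $a\ne0$.

\begin{lemma}\label{one}
The image of an affine subspace under a quadratic function is a point, a ray or $\R$. Each of these sets is the range of a quadratic function on $\ell^2$. If a joint range $S$ lies in a closed half-plane bounded by a line $L$, then $S\cap L$ is empty, a point, a ray or $L$.
\end{lemma}

\begin{proof}
Restriction to lines shows that the image is an interval, and that it is unbounded unless the function is constant. Examples are given by affine functions and by $c\pm N(\cdot,a)$. Finally, $F^{-1}(L)$ is the zero set of a nonnegative quadratic function, so it is empty or an affine subspace.
\end{proof}

\begin{lemma}\label{convex}
If $Q_f$ and $Q_g$ are linearly independent, then $F(\cH)+Q(\cH)=F(\cH)$, and $F(\cH)$ is convex.
\end{lemma}

\begin{proof}
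We show that $F(x_0)+Q(d)\in F(\cH)$ whenever $Q(d)\ne0$. After changes of coordinates, we may assume that $x_0=0$, $F(0)=0$ and $Q(d)=(0,1)$. By independence there is $e$ with $\beta=Q_f(e)\ne0$. For real $a,b$ we have
\begin{align*}
f(ad+be)&=a(\alpha b+\lambda)+b(\beta b+\kappa),\\
g(ad+be)&=a^2+O\bigl(|a|(1+|b|)+(1+|b|)^2\bigr),
\end{align*}
with constants $\alpha,\lambda,\kappa$. It suffices to find a path in $\{f=0\}$, starting at $a=b=0$, along which $|a|/(1+|b|)\to\infty$. On such a path $g$ goes from $0$ to $+\infty$, so it takes the value $1$.

If $\lambda=0$, follow the line $b=0$. If $\lambda\ne0$, follow the curve
\[
a=-\frac{b(\beta b+\kappa)}{\alpha b+\lambda}.
\]
When $\alpha=0$, let $b\to\infty$. When $\alpha\ne0$, let $b$ run from $0$ to $b_0=-\lambda/\alpha$. Then $|a|\to\infty$ unless $\beta b_0+\kappa=0$. In that last case $a$ has a finite limit and $f$ vanishes on the line $b=b_0$, so we continue along this line.

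Convexity now follows from the identity
\[
(1-\theta)F(x)+\theta F(y)=F((1-\theta)x+\theta y)+\theta(1-\theta)Q(x-y).\qedhere
\]
\end{proof}

\begin{lemma}\label{normal}
Let $S=F(\cH)$, and suppose that $\psi_S$ is finite on an open interval $I\ni0$. Then $Q_g\ge0$. Let $\cX$ be the completion of $\cH/\{Q_g=0\}$ in the norm $Q_g^{1/2}$. After a translation of $\R^2$, we have $S=\widehat F(\cM)$, where $\cM$ is a dense affine subspace of $\cX$, namely a translate of the image of $\cH$, and
\[
\widehat F(x)=(\hat f(x),\hat g(x))=\bigl(\langle Tx,x\rangle+2\langle b,x\rangle,\ \|x\|^2\bigr).
\]
Here $b\in\cX$, and $T$ is bounded and self-adjoint with $sT\le1$ for $s\in I$. If $\mu$ is the spectral measure of $T$ at $b$, then $\psi_S=\varphi_\mu$ on $I$.
\end{lemma}

\begin{proof}
If a quadratic function $h$ with linear part $l$ is bounded below, restriction to lines gives $Q_h\ge0$ and $l^2\le c\,Q_h$ for some constant $c$. Apply this to $g$ and $g\pm\delta f$, where $\delta>0$ and $\pm\delta\in I$. We get $\delta|Q_f|\le Q_g$, and the linear parts of $f$ and $g$ are bounded by multiples of $Q_g^{1/2}$. By polarization, $F$ induces a continuous quadratic mapping on $\cX$. Moving the origin of $\cX$ to the minimizer of $g$, and subtracting a constant vector, gives $\widehat F$.

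For $s\in I$ we have $Q_g-sQ_f\ge0$, that is, $sT\le1$. Since $I$ is open, $1-sT$ is positive and invertible. By density,
\[
\psi_S(s)=\max_{\cX}(s\hat f-\hat g)=s^2\langle(1-sT)^{-1}b,b\rangle=\varphi_\mu(s).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
A set $S\subset\R^2$ is a joint range if and only if, in suitable affine coordinates, it is one of the following:
\begin{itemize}
\item[\rm(a)] a point, a ray, a line or a parabola;
\item[\rm(b)] the complement of a line $L$, together with a point of $L$, a ray in $L$, or all of $L$;
\item[\rm(c)] an open half-plane, together with a subset of its boundary line that is empty, a point, a ray or the whole line;
\item[\rm(d)] one of the two open regions bounded by a parabola, together with none, one or all of the points of the parabola;
\item[\rm(e)] a set with $\inte C_\mu\subset S\subset C_\mu$, where $\mu$ is a measure on $[-1,1]$, such that
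\begin{itemize}
\item[\rm(e1)] every supporting line of $C_\mu$ meets $S$ in the empty set, a point or a ray;
\item[\rm(e2)] $S$ is an $F_\sigma$ set;
\item[\rm(e3)] if $n(\mu)<\infty$, then $S$ contains either at most $n(\mu)$ extreme points of $C_\mu$ or all of them.
\end{itemize}
\end{itemize}
Every set in this list is the range of a quadratic mapping on $\ell^2$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $S=F(\cH)$.

\noindent\textbf{Case 1:} $Q_f$ and $Q_g$ are linearly dependent. After a linear change of coordinates, $f$ is affine. If $f$ is constant, $S$ is of type (a) by Lemma \ref{one}. Otherwise, write $x=x_0+re+y$, where $r=f(x)$ and $y$ runs through the kernel of the linear part of $f$. Then
\[
g(x)=q(y)+l_r(y)+p(r),
\]
where $q$ is a quadratic form, $l_r$ is a linear functional that depends affinely on $r$, and $p$ is a polynomial of degree at most $2$. Let $S_r=\{v:(r,v)\in S\}$. We use repeatedly that the set of $r$ for which $l_r$ lies in a given linear space of functionals is empty, a point or $\R$.

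If $q$ takes both signs, then $S=\R^2$, which is of type (b).

If $q=0$, then $S_r=\{p(r)\}$ when $l_r=0$, and $S_r=\R$ otherwise. So $S$ is of type (b) or is the graph of $p$.

In the remaining case we may assume, replacing $g$ by $-g$ if necessary, that $q\ge0$ and $q\ne0$. Let $Z$ be the set of $r$ for which $l_r$ is bounded with respect to the seminorm $q^{1/2}$. For $r\notin Z$ we have $S_r=\R$. For $r\in Z$, the set $S_r$ is an upward ray with endpoint $p(r)-\frac14\|l_r\|_*^2$, where $\|\cdot\|_*$ is the dual norm. If $Z\ne\R$, then $S$ is of type (b). If $Z=\R$, the endpoint is a polynomial in $r$ of degree at most $2$, since $\|\cdot\|_*$ comes from an inner product. It is attained exactly when $l_r=-2q(y,\cdot)$ for some $y$, where $q(\cdot,\cdot)$ is the bilinear form of $q$. This happens for no $r$, for one $r$, or for all $r$. So $S$ is of type (c) or (d).

\noindent\textbf{Case 2:} $Q_f$ and $Q_g$ are linearly independent. By Lemma \ref{convex}, $S$ is convex and the recession cone of $\overline S$ contains two independent vectors. In particular $\inte\overline S\subset S$. If this cone is the plane, then $S=\R^2$. If it is a half-plane, so is $\overline S$, and $S$ is of type (c) by Lemma \ref{one}.

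Otherwise, a linear change of coordinates makes the cone equal to $\Lambda_0$. Apply Lemma \ref{normal} with $I=(-1,1)$. Then $\mu$ is a measure on $[-1,1]$, and \eqref{dual} gives $\overline S=C_\mu$. Condition (e1) follows from Lemma \ref{one}, because $C_\mu$ contains no line.

For $|s|<1$, Lemma \ref{boundary} shows that $\gamma(s)\in S$ exactly when the convex function $g-sf$ attains its minimum on $\cH$. The set of such $s$ is the union over $k\ge1$ of the sets
\[
\{s: |s|\le 1-1/k,\ \nabla g(x)=s\nabla f(x)\text{ for some }x\in\cH,\ \|x\|_{\cH}\le k\}.
\]
These sets are compact, because closed balls of $\cH$ are weakly compact and the affine maps $\nabla f,\nabla g$ are weakly continuous. Hence $S\cap\gamma((-1,1))$ is an $F_\sigma$ set. Now $S$ is the union of this set, of $\inte C_\mu$, and of the sets $S\cap L_\eps$ with $\eps\in J$. Together with (e1), this proves (e2).

To prove (e3), identify the closed $T$-invariant subspace generated by $b$ with $L^2(\mu)$, so that $\widehat F$ restricts to $F_\mu$. We claim that for $s\in J$ the only point $x\in\cX$ with $\widehat F(x)=\gamma(s)$ is $x_s$. Since $(1-sT)x_s=sb$, we have
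\[
\hat g(x)-s\hat f(x)+\varphi_\mu(s)=\langle(1-sT)(x-x_s),x-x_s\rangle .
\]
So $\widehat F(x)=\gamma(s)$ implies $x-x_s\in\ker(1-sT)$. This kernel is orthogonal to the reducing subspace $L^2(\mu)$, on which $1-sT$ is injective. As $\|x\|^2=\|x_s\|^2$, we get $x=x_s$.

Now let $n=n(\mu)<\infty$, and suppose that $S$ contains $n+1$ distinct points $\gamma(s_0),\dots,\gamma(s_n)$. By the claim, $\cM$ contains $x_{s_0},\dots,x_{s_n}$. By Lemma \ref{indep}, their affine hull is the whole $n$-dimensional space $L^2(\mu)$. Hence $\cM$ contains every $x_s$, and $\gamma(J)\subset S$.

\medskip
\emph{Sufficiency.} All the spaces below are separable, and adding unused variables turns them into $\ell^2$. Let $t,z\in\R$ and $w\in\ell^2$, and let $h$ be a quadratic function whose range is a suitable point, ray or line. The sets of types (a)--(d) are the ranges of
\begin{itemize}
\item[(a)] $(h(w),0)$ and $(t,t^2)$;
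\item[(b)] $(t,\,tz+h(w))$;
\item[(c)] $(t^2,\,tz+h(w))$ and $(N(w,1),z)$;
\item[(d)] $(t,\,\pm t^2+N(w,a(t)))$, where $a(t)$ is $1$, $t-t_0$ or $0$.
\end{itemize}

Let $S$ be of type (e), and put $E=\{s\in J:\gamma(s)\in S\}$. By (e2), (e3) and Lemma \ref{boundary}, the set $E$ satisfies the assumptions of Lemma \ref{select}. (If $\mu=0$, then $\gamma$ is constant and $E$ is $\emptyset$ or $J$.) Let $a_j$ be the functions given by that lemma.

To treat the boundary rays, put
\[
A_\eps=\{r\ge0:\gamma(\eps)+r(\eps,1)\in S\}\ \text{ if }\eps\in J,\qquad A_\eps=\emptyset\ \text{ if }\eps\notin J .
\]
By (e1), $A_\eps$ is one of the sets in the following table. Choose a Hilbert space $\cZ_\eps$ and a quadratic form $h_\eps$ on it as indicated.
\[
\begin{array}{l|l|l}
A_\eps & \cZ_\eps & h_\eps\\ \hline
\emptyset\text{ or }\{0\} & \{0\} & 0\\
{[0,\infty)} & \R & w^2\\ \hline
\{r\},\ r>0 & \R & r\lambda^2\\
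{[r,\infty)},\ r>0 & \R\oplus\R & r\lambda^2+w^2\\
(r,\infty),\ r\ge0 & \R\oplus\ell^2 & r\lambda^2+N(w,\lambda)
\end{array}
\]
In every row, $h_\eps$ is positive away from the origin. Call $\eps$ \emph{detached} in the last three rows, and let $\lambda_\eps$ denote the coordinate $\lambda$ of $z_\eps\in\cZ_\eps$. If $\eps$ is detached, then $\eps\in J\setminus E$, and $h_\eps$ maps $\{\lambda_\eps=1\}$ onto $A_\eps$.

Let $\cH=L^2(\mu)\oplus\ell^2\oplus\cZ_{-1}\oplus\cZ_1$, with elements $\xi=(x,y,z_{-1},z_1)$. Define continuous affine functions
\[
\rho_j(\xi)=y_j-a_j(x)+\sum_{\eps\text{ detached}}\lambda_\eps\,a_j(x_\eps).
\]
Choose $c_j>0$ with $c_j\rho_j(\xi)^2\le2^{-j}(1+\|\xi\|^2)$ for all $\xi$, and put $\tau_j=(-1)^j(1-1/j)$. Then
\[
F(\xi)=F_\mu(x)+\sum_{\eps}h_\eps(z_\eps)\,(\eps,1)+\sum_{j\ge1}c_j\,\rho_j(\xi)^2\,(\tau_j,1)
\]
is a quadratic mapping $F=(f,g)$ on $\cH$. We show that $S'=F(\cH)$ equals $S$.

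By \eqref{square}, for $s\in J$,
\begin{equation}\label{gap}
\begin{aligned}
g(\xi)-sf(\xi)+\varphi_\mu(s)={}&\int(1-st)(x-x_s)^2\,d\mu+\sum_\eps(1-s\eps)h_\eps(z_\eps)\\
&+\sum_jc_j(1-s\tau_j)\rho_j(\xi)^2 .
\end{aligned}
\end{equation}
Every term on the right is nonnegative. Take $x=x_s$, $z_{-1}=z_1=0$ and $y=(a_1(x_s),\dots,a_k(x_s),0,\dots)$. The right side is then the tail of a convergent series, so it tends to $0$ as $k\to\infty$. Thus $\psi_{S'}=\varphi_\mu$ on $(-1,1)$, and in particular $S'\subset C_\mu$.

At the $j$th unit vector of the summand $\ell^2$, the quadratic part of $F$ equals $c_j(\tau_j,1)$. By Lemma \ref{convex}, $S'$ is convex and the recession cone of $\overline{S'}$ contains every $(\tau_j,1)$. This cone is closed, convex and contained in $\Lambda_0$, so it equals $\Lambda_0$. Now \eqref{dual} gives $\overline{S'}=C_\mu$, and hence $\inte C_\mu\subset S'$.

By Lemma \ref{boundary}, it remains to check that $S'\cap L_s=S\cap L_s$ for every $s\in J$. The point $F(\xi)$ lies on $L_s$ exactly when \eqref{gap} vanishes.

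For $|s|<1$, this means that $x=x_s$, $z_{-1}=z_1=0$ and $y_j=a_j(x_s)$ for all $j$. Such a $y\in\ell^2$ exists exactly when $s\in E$, and then $F(\xi)=\gamma(s)$.

For $s=\eps\in J$, it means that $x=x_\eps$, $z_{-\eps}=0$ and $\rho_j(\xi)=0$ for all $j$. Then
\[
F(\xi)=\gamma(\eps)+h_\eps(z_\eps)(\eps,1).
\]
Suppose first that $\eps$ is not detached. The equations $\rho_j=0$ read $y_j=a_j(x_\eps)$. They are solvable in $\ell^2$ exactly when $\eps\in E$, that is, when $A_\eps\ne\emptyset$. In that case $z_\eps$ is free, and $h_\eps(\cZ_\eps)=A_\eps$. Suppose next that $\eps$ is detached. The equations read $y_j=(1-\lambda_\eps)a_j(x_\eps)$. Since $\eps\notin E$, they are solvable in $\ell^2$ exactly when $\lambda_\eps=1$. So the values taken by $h_\eps(z_\eps)$ again form $A_\eps$. This proves that $S'=S$.
\end{proof}

\begin{remark}\label{invariant}
The number $n(\mu)$ does not depend on the choice of coordinates. Indeed, the support function of $C_\mu$ at $(\alpha,-\beta)$, where $|\alpha|<\beta$, is $\int\alpha^2(\beta-t\alpha)^{-1}d\mu(t)$. It is rational exactly when $n(\mu)<\infty$, and then $n(\mu)$ is the degree of its denominator in lowest terms.
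\end{remark}

\begin{remark}
For quadratic mappings on arbitrary real vector spaces, the list is the same with (e2) deleted. The proof of necessity used the topology of $\cH$ only for (e2). For sufficiency we may assume that $n(\mu)=\infty$. Let $(a_j)$ list the constant $1$ and the coordinates in an orthonormal basis of $L^2(\mu)$, each infinitely often. Put $c_j=2^{-j}$, and let $y$ range over the span of the finitely supported sequences and the bounded sequences $(a_j(x_s))_j$, $s\in E$. By Lemma \ref{indep}, this span contains $(a_j(x_s))_j$ only when $s\in E$. The rest of the proof is unchanged.
\end{remark}

We first apply the theorem to the sets of Theorem \ref{old2}.

\begin{corollary}\label{cone}
Let $\Lambda$ be the convex cone generated by linearly independent vectors $e_1,e_2\in\R^2$. A set $S$ has the form $F(\cH)+\Lambda$ if and only if $S+\Lambda=S$ and $S$ is the plane or is of type {\rm(c)} or {\rm(e)}. Every such set is a convex joint range.
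\end{corollary}

\begin{proof}
The set $F(\cH)+\Lambda$ is the range of $F(x)+z_1^2e_1+z_2^2e_2$ on $\cH\oplus\R^2$. The quadratic parts of this mapping are independent, so Case 2 of the proof above applies. Conversely, if $S=F(\cH)$ and $S+\Lambda=S$, then $S=F(\cH)+\Lambda$.
\end{proof}

The possible closures have a description that does not mention the measure. We write $\omega^*$ for the Legendre transform of $\omega$.

\begin{corollary}\label{closure}
Let $\omega:\R\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $I$ be the interior of $\{\omega^*<\infty\}$. Then $\epi\omega$ is the closure of a joint range if and only if $\omega^*$ is operator convex on $I$.
\end{corollary}

\begin{proof}
If $I$ is empty, then $\epi\omega$ is a half-plane and both statements hold. Otherwise, after subtracting a linear function from $\omega$, we may assume that $0\in I$. Since $\psi_{\epi\omega}=\omega^*$, necessity follows from Lemma \ref{normal} and Proposition \ref{kraus}.

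Conversely, by Proposition \ref{kraus} and a translation, we may assume that $\omega^*=\varphi_\mu$ on $I$. If $I=\R$, then $\mu$ is concentrated at $0$, and $\epi\omega$ is a closed ray or a set of type (d). If $I\neq\R$, the recession cone $\Lambda$ of $\epi\omega$ is generated by two independent vectors. By Corollary \ref{cone} and \eqref{square}, $S=F_\mu(L^2(\mu))+\Lambda$ is a convex joint range with $\psi_S=\omega^*$ on $I$. By \eqref{dual}, $S\subset\epi\omega$. Hence $\overline S$ has recession cone $\Lambda$, and \eqref{dual} gives $\overline S=\epi\omega$.
\end{proof}

For instance, $\omega(u)=e^u$ occurs, because $s\log s-s$ is operator convex on $(0,\infty)$. For $p>1$, the function $\omega(u)=u_+^p$ occurs exactly when $p\ge2$, because $s^q$ with $q>1$ is operator convex exactly when $q\le2$ (see \cite[Chapter V]{Bhatia}). The next corollary proves the statements about minimizers made in the introduction.

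\begin{corollary}
Consider problem \eqref{Pr} for quadratic functions $f,g$ on a Hilbert space.
\begin{itemize}
\item[\rm(i)] Let $A\subset(0,\infty)$. There are $f,g$ for which the optimal value is $1/r$ for every $r>0$, and is attained exactly when $r\in A$, if and only if $A$ is an $F_\sigma$ set.
\item[\rm(ii)] If the optimal value is $(1-\sqrt r)_+^2$ for every $r>0$, and is attained for two values of $r\in(0,1]$, then it is attained for every $r>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Every joint range is an $F_\sigma$ set by Theorem \ref{main}, and $A=\{r>0:(r,1/r)\in F(\cH)+\R^2_+\}$. This gives necessity.

For $d\mu=\pi^{-1}\sqrt{1-t^2}\,dt$ we have $\varphi_\mu(s)=1-\sqrt{1-s^2}$, so $C_\mu=\{v\ge\sqrt{1+u^2}-1\}$. This set is affinely equivalent to $\{u>0,\ uv\ge1\}$, and $n(\mu)=\infty$. Hence, if $A$ is an $F_\sigma$ set, then
\[
\{(u,v):u>0,\ uv>1\}\cup\{(r,1/r):r\in A\}
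\]
is of type (e). Any mapping with this range has the required properties.

(ii) The set $S=F(\cH)+\R^2_+$ is convex, and the slope of the optimal value tends to $-\infty$ as $r\to0$. Therefore $\overline S=\{u\ge0,\ v\ge(1-\sqrt u)_+^2\}$. This is the image of $C_{\delta_0}$ under $(u,v)\mapsto\frac14(1+u+v,\,1-u+v)$, where $\delta_0$ is the unit mass at $0$. By assumption, $S$ contains two extreme points of $\overline S$. By (e3) and Remark \ref{invariant}, it contains them all. As $S+\R^2_+=S$, we get $S=\overline S$.
\end{proof}

Under a uniform version of the hypothesis of Theorem \ref{old1}, a range can fail to be closed in only one way. We can also read off the least dimension in which a set of type (e) occurs.

\begin{corollary}
{\rm(i)} Suppose that $Q_f,Q_g$ are linearly independent and that $\alpha Q_f(x)+\beta Q_g(x)\ge\|x\|^2$ on $\cH$ for some $\alpha,\beta$. Then, in suitable coordinates, $F(\cH)$ is obtained from some $C_\mu$ by deleting none, one or both of the open rays $\{\gamma(\eps)+r(\eps,1):r>0\}$, $\eps\in J$.

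{\rm(ii)} A set $S$ of type {\rm(e)} is the range of a quadratic mapping on $\R^k$ if and only if $S=C_\mu$ and $\supp\mu\cup\{-1,1\}$ has at most $k$ points.
\end{corollary}

\begin{proof}
(i) All linear functionals close to $(\alpha,\beta)$ are bounded below on $F(\cH)$. So its closure contains no line, and it is of type (e). In the coordinates of Case 2 we have $|Q_f|\le Q_g$, so $Q_g^{1/2}$ is equivalent to the norm of $\cH$. Hence $\cM=\cX$ in Lemma \ref{normal}, and $\gamma(J)\subset F(\cH)$. The assertion follows from (e1).

(ii) Let $S=F(\R^k)$. In Lemma \ref{normal} we have $\cM=\cX$ and $\dim\cX\le k$, so $\gamma(J)\subset S$. The spectral measure given by that lemma is $\mu$, since $\varphi_\mu''$ determines the moments of $\mu$. Both $1$ and $-1$ are eigenvalues of $T$, because otherwise $\psi_S(s)$ would be finite for some $|s|>1$. Thus $\supp\mu\cup\{-1,1\}$ consists of eigenvalues of $T$, and has at most $k$ points. Moreover $Q$ takes the values $(\pm1,1)$, so $S+\Lambda_0=S$ by Lemma \ref{convex}. Lemma \ref{boundary} then gives $S=C_\mu$.

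Conversely, consider $F_\mu(x)+\sum_{\eps\notin\supp\mu}z_\eps^2(\eps,1)$, with $z_\eps\in\R$. Its quadratic part takes the values $(\pm1,1)$. By \eqref{square}, Lemma \ref{convex} and \eqref{dual}, its range is convex with closure $C_\mu$. The range also contains $\gamma(J)+\Lambda_0$, so it equals $C_\mu$.
\end{proof}

Finally, the proof of Theorem \ref{old2} in \cite{Nguyen} rests on the fact that no parabola encloses $\Lambda$. This property is exactly what is needed.

\begin{corollary}\label{summand}
Let $D\subset\R^2$ be nonempty. Then $F(\cH)+D$ is convex for every $\cH$ and every quadratic mapping $F$ if and only if $D$ is convex and is not contained in the convex hull of a parabola.
\end{corollary}

\begin{proof}
Suppose that all the sums are convex. Taking $F=0$ shows that $D$ is convex. If $-D$ were contained in the convex hull $\Pi$ of a parabola, then $S=\R^2\setminus\Pi$ would be a joint range of type (d) with $0\notin S+D$. This is impossible, because the convex hull of $S+D$ is $\R^2$.

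Conversely, let $D$ be as stated, and let $S$ be a joint range. If $S$ is convex, so is $S+D$. Suppose that $S$ is a parabola with convex hull $\Pi$. For $w\in\Pi+D$, the connected set $w-D$ meets both $\Pi$ and its complement, so it meets $S$. Hence $S+D=\Pi+D$, which is convex.

For every other nonconvex $S$ in Theorem \ref{main}, the complement of $S$ lies in the convex hull of a parabola or is a proper subset of a line. In both cases, every convex subset of the complement lies in the convex hull of a parabola. So $w-D$ meets $S$ for every $w$, and $S+D=\R^2$.
\end{proof}

For example, $D=\{(u,v):v\ge|u|^p\}$ with $p\ge1$ has this property exactly when $p<2$. The case $p=1$ is Theorem \ref{old2}.

\begin{thebibliography}{99}

\bibitem{BS} A. Baccari and B. Samet, An extension of Polyak's theorem in a Hilbert space, \emph{J. Optim. Theory Appl.} 140 (2009), 409--418.

\bibitem{BeSh} J. Bendat and S. Sherman, Monotone and convex operator functions, \emph{Trans. Amer. Math. Soc.} 79 (1955), 58--71.

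\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{CFM} M. Contino, G. Fongi and S. Muro, Polyak's theorem on Hilbert spaces, \emph{Optimization} (2023).

\bibitem{Dines} L. L. Dines, On the mapping of quadratic forms, \emph{Bull. Amer. Math. Soc.} 47 (1941), 494--498.

\bibitem{FO} F. Flores-Baz\'an and F. Opazo, Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality, \emph{Minimax Theory Appl.} 1 (2016), 257--290.

\bibitem{HS} J. W. Helton and I. M. Spitkovsky, The possible shapes of numerical ranges, \emph{Oper. Matrices} 6 (2012), 607--611.

\bibitem{Kraus} F. Kraus, \"Uber konvexe Matrixfunktionen, \emph{Math. Z.} 41 (1936), 18--42.

\bibitem{More} J. J. Mor\'e, Generalizations of the trust region problem, \emph{Optim. Methods Softw.} 2 (1993), 189--209.

\bibitem{Nguyen} H.-Q. Nguyen, The joint range of quadratic mapping on Hilbert space, arXiv:2512.06437.

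\bibitem{NCS} H.-Q. Nguyen, Y.-C. Chu and R.-L. Sheu, On the convexity for the range set of two quadratic functions, \emph{J. Ind. Manag. Optim.} 18 (2022), 575--592.

\bibitem{Nik} L. N. Nikol'skaya, Structure of the point spectrum of a linear operator, \emph{Math. Notes} 15 (1974), 83--87.

\bibitem{PT} I. P\'olik and T. Terlaky, A survey of the S-lemma, \emph{SIAM Rev.} 49 (2007), 371--418.

\bibitem{Polyak} B. T. Polyak, Convexity of quadratic transformations and its use in control and optimization, \emph{J. Optim. Theory Appl.} 99 (1998), 553--583.

\bibitem{PW} W. Pusz and S. L. Woronowicz, Functional calculus for sesquilinear forms and the purification map, \emph{Rep. Math. Phys.} 8 (1975), 159--170.

\bibitem{RR} M. Radjabalipour and H. Radjavi, On the geometry of numerical ranges, \emph{Pacific J. Math.} 61 (1975), 507--511.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

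\bibitem{TT} H. Tuy and H. D. Tuan, Generalized S-lemma and strong duality in nonconvex quadratic programming, \emph{J. Global Optim.} 56 (2013), 1045--1072.

\bibitem{WSN} M.-C. Wang, R.-L. Sheu and H.-Q. Nguyen, Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities, arXiv:2608.30571.

\bibitem{XP} L. Xu and S. Pokutta, Joint-range inequalities for nonconvex QCQPs, arXiv:2608.03318.

\end{thebibliography}

\end{document}
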